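\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{SA}[theorem]{Standing Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
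\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title[Drift-induced non-uniqueness]{Drift-Induced Non-Uniqueness and the Exponent $2d-1$ for Diffusions with Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider uniformly elliptic diffusions on $\bR^d$ with measurable, time-independent coefficients and an $L_d$-dominated drift, and ask whether the drift alone can cause non-uniqueness. If $d\ge3$ and all ellipticity constants are allowed, the answer changes at the exponent $2d-1$. For a fixed diffusion coefficient, the value function of an exit-time control problem is Lipschitz continuous in the drift with respect to the $L_{2d-1}$-norm. For uncontrolled equations, it follows that perturbations of the drift in $L_{2d-1}$ preserve weak uniqueness. On the other hand, for $d\ge3$ and $d\le q<2d-1$, a compactly supported drift of arbitrarily small $L_q$-norm can destroy weak uniqueness, and in another example restore it. The ellipticity constant in these examples depends on $d$ and $q$. The estimate comes from Krylov's inequality applied on the graph of a solution. The examples combine a self-similar construction with homogenization.
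\end{abstract}

\maketitle

\section{Introduction}

In dimension $d\ge3$, a uniformly elliptic diffusion with measurable coefficients need not be unique in law \cite{N97,S99}, and its Dirichlet problem may have many solutions. Criens, Park and Park \cite{CPP} recently showed that, for Hamilton--Jacobi--Bellman (HJB) equations of this kind with an $L_d$-dominated drift, the value function is the minimal solution. They also showed that it is lower semicontinuous, but not continuous, in the coefficients. In their example both defects are inherited from the diffusion coefficient, and the drift is smooth. This suggests two questions about the unbounded drifts that their setting admits:
\begin{enumerate}
\item[(i)] If the equation without drift is well posed, can an $L_d$-drift make it ill posed? If so, which $L_q$-condition prevents this?
\item[(ii)] For a fixed diffusion coefficient, is the value function continuous in the drift? For instance, can it be computed by truncating the drift?
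\end{enumerate}
We show that, for $d\ge3$ and unrestricted ellipticity constant, both questions have the same threshold $q=2d-1$. The endpoint belongs to the stable range.

\subsection{Setting and the two classical exponents}
We call a pair $(a,b)$ \emph{well posed} if
\begin{equation}\label{eq:SDE}
dX_t=b(X_t)\,dt+\sqrt a(X_t)\,dW_t,\qquad X_0=x,
\end{equation}
has a weak solution, unique in law, for every $x\in\bR^d$. Here $a$ is Borel, bounded and uniformly elliptic, and $b\in L_d(\bR^d)$.

There are two standard ways to add a drift. The first treats $\langle b,\nabla u\rangle$ as a lower order term. It reaches the scaling exponent $q=d$, but it needs $W^2_p$-estimates for the second order part \cite[Theorem~1.4]{K21}. The second is Girsanov's theorem, which needs no regularity of $a$. Together with Krylov's estimate it covers $q\ge2d_0$, where $d_0<d$ depends on the ellipticity constant and tends to $d$ as that constant degenerates. Uniformly in the ellipticity constant, it therefore gives $q=2d$. The threshold found here lies strictly between these two exponents.

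\subsection{Main results}
Theorem~\ref{thm:lip} concerns the control problem of \cite{CPP} in a bounded domain $D\subset\bR^d$, $d\ge2$, with boundary cost $f$ and a running cost dominated by $\fg\in L_p(D)$. If two problems differ only in their $L_d$-dominated drifts $b,b'$, then their value functions satisfy
\[
\sup_D|v-v'|\le N\big(\osc f+\|\fg\|_{L_p(D)}\big)\Big\|\sup_\lambda|b(\lambda,\cdot)-b'(\lambda,\cdot)|\Big\|_{L_{2d-1}(D)} .
\]
Uniqueness for the HJB equation is not assumed. As a consequence, well-posedness of \eqref{eq:SDE} is unaffected by changes of the drift in $L_d\cap L_{2d-1,\mathrm{loc}}$ (Corollary~\ref{cor:wp}).

Now let $d\ge3$ and $d\le q<2d-1$. Theorem~\ref{thm:ex} gives a coefficient $a$ and a compactly supported drift $b$, as small in $L_q$ as we wish, such that $(a,0)$ is well posed and $(a,b)$ is not. It also gives an example with the opposite behavior. The drift is subcritical for scaling when $q>d$, and yet truncating or mollifying it can produce the wrong value function (Corollary~\ref{cor:trunc}). Finally, Theorem~\ref{thm:any} shows that the effect of such a drift on the Dirichlet problem can be prescribed. There are smooth coefficients that approximate one given smooth elliptic operator when the drift is absent, and any other one when it is present. In both theorems the ellipticity constant depends on $q$.

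\subsection{Strategy of the proof}
A change of the drift by $\vartheta$ acts on a solution $w$ through $E\int|\vartheta||\nabla w|(X_t)\,dt$. We apply Krylov's estimate for degenerate processes to $(w(X),X^2,\dots,X^d)$. This improves the usual estimate by the weight $|\nabla w|^{1/d}$. Interpolation with the quadratic variation of $w(X)$ produces the exponent $2d-1$. The approximation lemma of \cite{CPP} then carries the bound over to value functions.

The examples start from a cell that contains about $\ell^{-1/2}$ copies of itself of size $\ell$. Informally, the process spends a fraction $\ell$ of its time in the copies, and the gradient of a solution is larger there by the factor $\ell^{-1/2}$. After $n$ generations, a drift of size $\ell^{-n/2}$ on a set of measure $\ell^{n(d-1/2)}$ has an effect of order one. Its $L_q$-norm tends to zero when $q<2d-1$. A periodic array of such cells has different effective matrices with and without the drift, and by lamination these two matrices can be chosen independently, up to scalar factors. We choose one of them to be the identity and the other to be an ill-posed coefficient field.

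\subsection{Related literature}
The closest results on question (ii) are the lower semicontinuity in \cite[Proposition~3.7]{CPP} and the continuity in \cite[Proposition~2.9]{C}, which assumes a small mean oscillation of $a$. On question (i), the closest results are the two perturbation arguments recalled above. Time-dependent singular drifts can destroy uniqueness even for additive noise, see \cite{K26}. By \cite{K21}, the drifts used here cannot do so when $a$ is continuous. To our knowledge, neither the exponent $2d-1$ nor a loss of uniqueness caused by such a drift has appeared before.

Several ideas are borrowed. Lemma~\ref{lem:AK} is a form of the Aleksandrov--Krylov estimate \cite[Chapter~2]{K80}, proved by optimal transport as in \cite{Se}. Its use on a graph resembles Brendle's Aleksandrov-type argument on submanifolds \cite{Br}. Nearly radial operators go back to Pucci \cite{Pu}. Safonov \cite{S88} obtained irregular solutions from functions with indefinite Hessian. Le, Sun and Tran \cite{LST} iterated compactly supported perturbations that amplify such a Hessian, and thereby disproved the $W^{1,1}$-estimate. Our iteration has the same form, but it must also control the occupation measure, with sharp exponents. The use of homogenization on many scales to produce non-uniqueness is due to Nadirashvili \cite{N97}, see also \cite{S99}.

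\subsection{Organization}
Section~\ref{sec:setting} fixes the setting and lists the results that we quote. The theorems are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:lip} and~\ref{sec:ex}. Appendix~\ref{app} proves a criterion for well-posedness.

\section{The Control Setting}\label{sec:setting}

Let $d\ge2$. We write $\bS^d$ for the symmetric $d\times d$ matrices, $A:H=\tr[AH]$, and $\bS^d_\delta$ for the matrices in $\bS^d$ with eigenvalues in $[\delta,1/\delta]$. Balls $B_r(x)$ are open, and $B_r=B_r(0)$. It is convenient to work with twice the generator of \eqref{eq:SDE},
\[
\cL^{a,b}w:=a:\nabla^2w+2\langle b,\nabla w\rangle .
\]
The action space $\Lambda$ is a non-empty compact metric space. The following hypotheses are those of \cite{CPP}, and $d_0=d_0(d,\delta,\|\fb\|_{L_d})\in(d/2,d)$ is the constant from there.

\begin{SA}\label{SA}
(a) The maps $a\colon\Lambda\times\bR^d\to\bS^d_\delta$ and $b\colon\Lambda\times\bR^d\to\bR^d$ are Borel, $\delta\in(0,1)$, and $|b(\lambda,\cdot)|\le\fb\in L_d(\bR^d)$. For $x$ in a compact set $K$, the map $\lambda\mapsto(a,b)(\lambda,x)$ has a modulus of continuity $\mathfrak c_K(x)w_K(\cdot)$ with $\mathfrak c_K\in L_d(K)$.

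(b) The bounded domain $D$ has the uniform exterior ball property, and $f\in C(\partial D)$. The Borel function $g\colon\Lambda\times D\to\bR$ satisfies $|g(\lambda,\cdot)|\le\fg\in L_p(D)$ with $p\in(d_0,d)$, and $\lambda\mapsto g(\lambda,x)$ has a modulus of continuity $\fg(x)w_g(\cdot)$.
\end{SA}

Let $\cK(x)$ be the set of relaxed control rules starting at $x$. These are the laws of pairs $(X,\mathsf m_t(d\lambda)\,dt)$, with $X$ continuous, $X_0=x$ and $\mathsf m_t$ a probability measure on $\Lambda$, under which
\[
\varphi(X_t)-\frac12\int_0^t\!\int_\Lambda\cL^{a(\lambda,\cdot),b(\lambda,\cdot)}\varphi(X_s)\,\mathsf m_s(d\lambda)\,ds
\]
is a martingale for all $\varphi\in C^2_c(\bR^d)$. With $\tau_D$ the exit time from $D$, the value function is
\[
v(x)=v[D,f,g](x):=\inf_{P\in\cK(x)}E^P\Big[f(X_{\tau_D})+\int_0^{\tau_D}\!\!\int_\Lambda g(\lambda,X_t)\,\mathsf m_t(d\lambda)\,dt\Big].
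\]
Its HJB equation, understood in the $L_p$-viscosity sense of \cite{CCKS}, is
\begin{equation}\label{eq:HJB}
-\inf_{\lambda\in\Lambda}\big\{\tfrac12\cL^{a(\lambda,\cdot),b(\lambda,\cdot)}u+g(\lambda,\cdot)\big\}=0\ \text{ in }D,\qquad u=f\ \text{ on }\partial D.
\end{equation}
In the \emph{uncontrolled case} $\Lambda$ is a point, and $\cK(x)$ consists of the laws of weak solutions of \eqref{eq:SDE}. We use four known results.

\begin{enumerate}
\item[(F1)] (\cite[Theorem~1.1 and Section~2]{K21}.) Equation \eqref{eq:SDE} has a weak solution. If $X$ is an It\^o process with diffusion matrix in $\bS_\delta^d$ and drift bounded by $\fb(X_t)$, then
\[
E\int_0^{\tau_D}|h(X_t)|\,dt\le N\|h\|_{L_s(D)},\qquad s\ge d_0,\quad N=N(d,\delta,\|\fb\|_{L_d},\operatorname{diam}D).
\]
\item[(F2)] (\cite[Theorem~3.3, Corollary~3.4]{CPP}.) The function $v$ belongs to $C(\overline D)$, solves \eqref{eq:HJB}, and lies below every supersolution. In the uncontrolled case, $-v[D,-f,-g]$ is the maximal solution.
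\item[(F3)] (\cite[Proposition~3.7]{CPP}.) Let $(a^{(n)},b^{(n)})$ satisfy Standing Assumption~\ref{SA} with common $\delta$, $d_0$ and with bounds $\fb^{(n)}\to\fb$ in $L_d$. If they converge to $(a,b)$ uniformly in $\lambda$ for a.e.\ $x$, then the value functions satisfy $v\le\liminf_nv^{(n)}$.
\item[(F4)] (\cite[Lemma~4.2]{CPP}.) Let $D_m\Subset D_{m+1}$ be smooth domains that exhaust $D$, and let $u$ be a supersolution of \eqref{eq:HJB}. There are coefficients $(a_m,b_m)$ that satisfy Standing Assumption~\ref{SA} with the same $\delta,\fb$ and equal $(a,b)$ outside Borel sets $G_m$ with $|G_m|\to0$. There are also functions $u_m\in W^2_{p,\mathrm{loc}}(D_{m+1})$ with $\sup_{\overline D_m}|u_m-u|\to0$ and
\[
\inf_\lambda\big\{\tfrac12\cL^{a_m(\lambda,\cdot),b_m(\lambda,\cdot)}u_m+g(\lambda,\cdot)\big\}\le0\quad\text{a.e.\ in }D_m.
\]
\end{enumerate}

By (F2), every Dirichlet problem \eqref{eq:HJB} for a well-posed uncontrolled pair has exactly one solution. The converse is standard, and its proof is recalled in Appendix~\ref{app}.

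\begin{lemma}\label{lem:crit}
An uncontrolled pair $(a,b)$ is well posed if and only if $v[D,0,g]+v[D,0,-g]=0$ for all balls $D$ and all $g\in C(\overline D)$. In particular, uniqueness in law for a dense set of starting points implies well-posedness.
\end{lemma}

\section{The Threshold for Drift Perturbations}\label{sec:main}

\subsection{Stability at the exponent $2d-1$}

\begin{theorem}\label{thm:lip}
Let $d\ge2$, and let $(a,b)$ and $(a,b')$ satisfy Standing Assumption~\ref{SA} with the same $\delta,\fb,D,f,g$. Suppose that $\vartheta:=\sup_\lambda|b(\lambda,\cdot)-b'(\lambda,\cdot)|$ belongs to $L_{2d-1}(D)$. Then the value functions satisfy
\[
\sup_{\overline D}|v-v'|\le N\big(\osc f+\|\fg\|_{L_p(D)}\big)\|\vartheta\|_{L_{2d-1}(D)},\qquad N=N(d,\delta,\|\fb\|_{L_d},\operatorname{diam}D).
\]
\end{theorem}

\begin{corollary}\label{cor:wp}
Let $d\ge2$, let $a\colon\bR^d\to\bS^d_\delta$ be Borel, and let $b,b'\in L_d(\bR^d)$ with $b-b'\in L_{2d-1,\mathrm{loc}}(\bR^d)$. Then $(a,b)$ is well posed if and only if $(a,b')$ is.
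\end{corollary}

\begin{proof}
Let $(a,b)$ be well posed and put $b_k=b+(b'-b)\1_{\{|b'-b|\le k\}}$. By Girsanov's theorem, $(a,b_k)$ is well posed. Moreover, $|b_k|\le|b|+|b'|$ and $b_k\to b'$ in $L_{2d-1,\mathrm{loc}}$. By Theorem~\ref{thm:lip}, the identity in Lemma~\ref{lem:crit} passes from $b_k$ to $b'$.
\end{proof}

\subsection{Non-uniqueness below the exponent $2d-1$}
For $d\ge3$ write $x=(x_1,y)$ with $y\in\bR^{d-1}$, and define the harmonic polynomial
\[
Q(x)=Q(y):=x_2^2-\frac{|y|^2}{d-1}.
\]
In the next theorem the drift destroys uniqueness if $i=0$, and restores it if $i=1$.

\begin{theorem}\label{thm:ex}
Let $d\ge3$ and $d\le q<2d-1$. There are $\delta,c>0$, a point $x_0\in B_3$ and a compact subset $Z$ of a line, depending only on $d$ and $q$, with the following property. For every $\eps>0$ and $i\in\{0,1\}$ there are Borel maps $a\colon\bR^d\to\bS^d_\delta$ and $b\colon\bR^d\to\bR^d$, smooth outside $Z$ and equal to $I$ and $0$ outside $B_3$, such that $\|b\|_{L_q}\le\eps$ and:
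\begin{enumerate}
\item[(a)] The pair $(a,ib)$ is well posed. From every $x\notin Z$, its solution is strong and pathwise unique, and never hits $Z$.
\item[(b)] The pair $(a,(1-i)b)$ is not well posed. For $p\in(d_0,d)$, the problem $\cL^{a,(1-i)b}u=0$ in $B_4$, $u=Q$ on $\partial B_4$, has two $L_p$-viscosity solutions that differ by at least $c$ at $x_0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:trunc}
Take $(a,b)$ from Theorem~\ref{thm:ex} with $i=0$, and let $v^\pm_{b'}$ denote $v[B_4,\pm Q,0]$ for the pair $(a,b')$. Then every $b'\in L_d\cap L_{2d-1}$ satisfies
\[
\max_\pm\big(v^\pm_{b'}(x_0)-v^\pm_b(x_0)\big)\ge c/2 .
\]
This applies to all truncations and mollifications of $b$, although they converge to $b$ in $L_q$.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:wp} gives $v^+_{b'}+v^-_{b'}=0$. Part (b) and (F2) give $(v^+_b+v^-_b)(x_0)\le-c$.
\end{proof}

\begin{theorem}\label{thm:any}
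Let $d\ge3$, $d\le q<2d-1$ and $\delta_0\in(0,1)$. There is $\delta=\delta(d,q,\delta_0)>0$ with the following property. Let $D$ be a smooth bounded domain and let $A_0,A_1\colon\overline D\to\bS^d_{\delta_0}$ be smooth. Then there are smooth $a^{(n)}\colon\overline D\to\bS^d_\delta$ and $b^{(n)}\in C_c^\infty(D;\bR^d)$ with $\|b^{(n)}\|_{L_q}\to0$ such that, for $i\in\{0,1\}$ and all $f\in C(\partial D)$, the solutions of
\[
\cL^{a^{(n)},\,ib^{(n)}}u=0\ \text{ in }D,\qquad u=f\ \text{ on }\partial D,
\]
converge uniformly to the solution of $A_i:\nabla^2u=0$ with the same boundary values.
\end{theorem}

\begin{remark}
The number $2d-1$ is optimal among exponents that do not depend on the ellipticity constant. We do not determine the threshold for a fixed $\delta$, and we claim no optimality for $d=2$. Corollary~\ref{cor:wp} concerns uncontrolled equations only.
\end{remark}

\section{Proof of Theorem~\ref{thm:lip}}\label{sec:lip}

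In this section $N$ depends only on $d,\delta,\|\fb\|_{L_d}$ and $\operatorname{diam}D$.

\subsection{A Krylov estimate on the graph}

\begin{lemma}\label{lem:AK}
Let $\tau$ be an integrable stopping time, and let $Y$ be an It\^o process in $\bR^d$ with drift $\beta_t$ and a diffusion matrix $c_t$ that is bounded up to time $\tau$. For Borel $h\ge0$,
\[
E\int_0^\tau(\det c_t)^{1/d}h(Y_t)\,dt\le C(d)\,\|h\|_{L_d(\bR^d)}\,E\Big[|Y_\tau-Y_0|+\int_0^\tau|\beta_t|\,dt\Big].
\]
\end{lemma}

\begin{proof}
The left side is the integral of $h$ against a finite measure, so it suffices to treat $0\ne h\in C_c$. Define $R$ by $|B_R|=\int h^d$. The theorems of Brenier and McCann \cite[Theorems~2.12 and~4.8]{V} give a convex $\Phi\colon\bR^d\to\bR$ with $|\nabla\Phi|\le R$ whose pointwise Hessian has determinant $h^d$ a.e.\ on $\{h>0\}$. The singular part of $\nabla^2\Phi$ is non-negative, and $\det^{1/d}$ is concave and monotone. Hence the mollifications satisfy $(\det\nabla^2\Phi_\eps)^{1/d}\ge h_\eps$, and so $c_t:\nabla^2\Phi_\eps\ge d\,(\det c_t)^{1/d}h_\eps$. Apply It\^o's formula to $\Phi_\eps(Y)$ and let $\eps\to0$.
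\end{proof}

\begin{lemma}\label{lem:grad}
Let $X$ be as in (F1), started in a domain $G\subset D$, and put $\tau=\tau_G$. Let $w\in C^2(\bR^d)$, let $\gamma_t$ be the drift of $w(X_t)$, and put $S=\osc_Gw+E\int_0^\tau(\gamma_t)_+\,dt$. For Borel $F\ge0$,
\begin{align}
E\int_0^\tau\big(F|\nabla w|^{1/d}\big)(X_t)\,dt&\le NS^{1/d}\|F\|_{L_d(G)},\label{eq:graph}\\
E\int_0^\tau\big(F|\nabla w|\big)(X_t)\,dt&\le NS\|F\|_{L_{2d-1}(G)}.\label{eq:grad}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $S=1$. It\^o's formula for $w(X)$ gives $E\int_0^\tau|\gamma_t|\,dt\le2$. It\^o's formula for $(w(X)-w(X_0))^2$ then gives
\begin{equation}\label{eq:qv}
\delta\,E\int_0^\tau|\nabla w(X_t)|^2\,dt\le5 .
\end{equation}
Put $\Theta(x)=(w(x),x_2,\dots,x_d)$ and $Y=\Theta(X)$. The diffusion matrix of $Y$ has determinant at least $\delta^d|\partial_1w(X_t)|^2$. The expectation on the right side of Lemma~\ref{lem:AK} is at most $N$, by the bound on $\gamma$ and by (F1) applied to $\fb$.

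Split $G\cap\{\partial_1w\ne0\}$ into countably many Borel sets $G^j$, each contained in an open set on which $\Theta$ is a diffeomorphism. Define $h_j$ by $h_j\circ\Theta=F|\partial_1w|^{-1/d}$ on $G^j$ and $h_j=0$ outside $\Theta(G^j)$. Put $h=\sup_jh_j$. The Jacobian of $\Theta$ is $|\partial_1w|$, so
\[
\int h^d\le\sum_j\int h_j^d\le\int_GF^d,\qquad\text{while}\qquad|\partial_1w|^{2/d}\,h\circ\Theta\ge F|\partial_1w|^{1/d}\ \text{ on }G.
\]
Lemma~\ref{lem:AK} now gives \eqref{eq:graph} with $\partial_1w$ in place of $\nabla w$. Summing over the coordinates proves \eqref{eq:graph}.

For $\theta=d/(2d-1)$ we have $\theta/d+2(1-\theta)=1$, and therefore
\[
F|\nabla w|=\big(F^{1/\theta}|\nabla w|^{1/d}\big)^\theta\big(|\nabla w|^2\big)^{1-\theta}.
\]
H\"older's inequality, \eqref{eq:graph} and \eqref{eq:qv} yield \eqref{eq:grad}.
\end{proof}

\subsection{Conclusion}
Put $S_0=\osc f+\|\fg\|_{L_p(D)}$ and $\|\vartheta\|=\|\vartheta\|_{L_{2d-1}(D)}$. By (F1), both $|v-v'|$ and $\osc v'$ are at most $NS_0$. We may therefore assume that $N\|\vartheta\|\le1/2$ for the constant in \eqref{eq:grad}. By symmetry it suffices to bound $v-v'$ from above. Fix $k$ and $x\in D_k$, with $D_k$ as in (F4), and put $\tau=\tau_{D_k}$.

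\emph{Step 1: Localization.} By (F2) in $D_k$, the function $z=v[D_k,v,g]$ satisfies $z\le v$. Extend $z$ by $v$ outside $D_k$. The extension is a supersolution in $D$, because a function that touches it from below at a point outside $D_k$ also touches $v$ from below. Thus $v\le z$ by (F2), and
\begin{equation}\label{eq:loc}
v(x)\le v[D_k,v',g](x)+\sup_{\partial D_k}|v-v'|.
\end{equation}

\emph{Step 2: Exchanging the drift.} Apply (F4) to $(a,b')$ and $u=v'$, and call the resulting objects $a_m,b'_m,G_m,u_m$. Let $b_m=b'_m$ on $G_m$ and $b_m=b$ elsewhere. Then $(a_m,b_m)$ satisfies Standing Assumption~\ref{SA} with the same $\delta,\fb$, and $|b_m-b'_m|\le\vartheta$. For $m\ge k$, choose a Borel function $\lambda_m$ that attains the infimum in (F4) on $D_m$. Let $X$ be a weak solution of \eqref{eq:SDE} with coefficients $(a_m,b_m)(\lambda_m(\cdot),\cdot)$, and write $g_m=g(\lambda_m(\cdot),\cdot)$.

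Approximate $u_m$ in $W^2_p(D_k)$, hence uniformly, by smooth functions $w$. Since $p<d$, Sobolev's inequality shows that $e:=C(d,\delta)|\nabla^2(w-u_m)|+\fb|\nabla(w-u_m)|$ tends to zero in $L_p(D_k)$. By (F1), $X$ spends no time in null sets. So the drift of $w(X)$ satisfies
\[
\gamma_t\le\big(-g_m+e+\vartheta|\nabla w|\big)(X_t)\quad\text{for a.e. }t<\tau.
\]
The quantity $\mathcal I=E\int_0^\tau(\vartheta|\nabla w|)(X_t)\,dt$ is finite, and \eqref{eq:grad} gives
\[
\mathcal I\le N\|\vartheta\|\big(\osc_{D_k}w+N\|\fg\|_{L_p}+N\|e\|_{L_p}+\mathcal I\big).
\]
The last term can be absorbed on the left. Moreover,
\[
E\Big[w(X_\tau)+\int_0^\tau g_m(X_t)\,dt\Big]\le w(x)+N\|e\|_{L_p}+\mathcal I .
\]
Let $w\to u_m$. The value function $v_m$ of $(a_m,b_m)$ then satisfies
\[
v_m[D_k,v',g](x)\le v'(x)+NS_0\|\vartheta\|+N\sup_{D_k}|u_m-v'|.
\]

\emph{Step 3: The limit.} Along a subsequence with $\sum|G_m|<\infty$, (F3) applies and gives
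\[
v[D_k,v',g](x)\le v'(x)+NS_0\|\vartheta\|.
\]
Insert this in \eqref{eq:loc} and let $k\to\infty$. The supremum there tends to zero, because $v$ and $v'$ are continuous and agree on $\partial D$.\qed

\section{Proofs of Theorems~\ref{thm:ex} and~\ref{thm:any}}\label{sec:ex}

Fix $d\ge3$ and $d\le q<2d-1$. Put $H_0=\nabla^2Q\in\bS^d$ and $\Sigma=\{1\le|x|\le2\}$. We will use that a non-zero symmetric matrix $H$ is indefinite if and only if $A:H=0$ for some positive definite $A$.

\subsection{A single cell}

\begin{lemma}\label{lem:bump}
Let $\Omega$ be a domain, $B\subset\Omega$ a ball and $F\subset\Omega$ compact. There are $0\le\zeta\in C^2_c(\Omega)$ and $C>0$ with $\Delta\zeta\ge\1_F-C\1_B$.
\end{lemma}

\begin{proof}
Consider all $0\le\zeta\in C_c^2(\Omega)$ with $\Delta\zeta\ge0$ outside $B$. The union $\Omega'$ of the sets $\{\Delta\zeta>0\}$ is open and non-empty. For $\eps>0$ and large $\alpha$, the function $(1-|x|^2)_+^\alpha$ has positive Laplacian on $\{\eps\le|x|<1\}$. Adding a small multiple of a rescaled copy of it shows that $B_s(z)\subset\Omega'$ whenever $z\in\Omega'$ and $B_s(z)\Subset\Omega$. Hence $\Omega'=\Omega$, and a finite sum of such functions has the required property.
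\end{proof}

In the next lemma the ellipticity of $a_*$ may depend on $\ell$. The constant $C_0$ does not.

\begin{lemma}\label{lem:cell}
There is $C_0=C_0(d)$ such that, for all small $\ell>0$, there exist a smooth field $a_*$ of positive definite matrices, functions $\Psi,\phi\in C_c^2(B_3)$, points $z_1,\dots,z_J\in\bR e_1$ and numbers $M,c_1,\dots,c_J$ with the following properties. The balls $B_{3\ell}(z_j)$ are disjoint subsets of $B_1$, we have $1\le J\le C_0\ell^{-1/2}$ and $M\ge\ell^{-3/2}/C_0$, and:
\begin{enumerate}
\item $a_*:(H_0+\nabla^2\Psi)=0$ on $\bR^d$. Outside $B_1$ we have $a_*=I$, $\Psi=0$ and $\phi\ge0$.
\item On $B_{3\ell}(z_j)$ we have $a_*=I$, $H_0+\nabla^2\Psi=MH_0$ and $\partial_1\Psi\ge1$. On $B_\ell(z_j)$ we have $\nabla^2\phi=c_jMH_0$.
\item $a_*:\nabla^2\phi\ge\1_\Sigma-K\sum_j\1_{z_j+\ell\Sigma}$, where $K=C_0/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
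We use a small parameter $r$ and rescale at the end. Constants $C$ depend only on $d$. Put $\nu=d-1$, $\rho=|y|$ and $e=y/\rho$.

\emph{Step 1: Radial saddles.} Call a smooth function $\kappa$ on $[0,\infty)$ a \emph{profile} if it is a multiple of $\rho^2$ near $0$, $\kappa''>0$ and $\rho\kappa'\le2\kappa$. Profiles form a convex set. Let $Y$ be the restriction of $Q$ to the unit sphere of $\bR^\nu$, and put $k_\kappa(y)=\kappa(\rho)Y(e)$. The spherical Laplacian of $Y$ is $-2\nu Y$. For $y\neq0$ it follows that $A_\kappa:\nabla^2k_\kappa=0$, where
\begin{equation}\label{eq:Ak}
A_\kappa=e\otimes e+\beta\,(I-e\otimes e),\qquad 0<\beta:=\frac{\rho^2\kappa''}{2\nu\kappa-(\nu-1)\rho\kappa'}\le\frac{\rho\kappa''}{\kappa'} .
\end{equation}
Also $(\nabla^2k_\kappa)e=\kappa''Ye+(\kappa/\rho)'\nabla Y\ne0$. Indeed, $(\kappa/\rho)'>0$, and $Y$ and its spherical gradient $\nabla Y$ have no common zero because $Q$ is non-degenerate on $\bR^\nu$.

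There is a profile with
\begin{equation}\label{eq:kappa}
\kappa=\rho^2/r\ \text{ on }[0,r],\qquad\kappa=\rho^2\ \text{ on }[16,\infty).
\end{equation}
To see this, let $\kappa_1(0)=\kappa_1'(0)=0$, with $\kappa_1''$ smooth, non-increasing, equal to $2/r$ on $[0,r]$ and to $1/2$ on $[2r,\infty)$. Then $\kappa_1$ is a profile, as $\kappa_1'$ is concave, and $\kappa_1\le4\rho+\rho^2/4\le\rho^2/2$ for $\rho\ge16$. Let $m$ be smooth and convex with $m(t)=\max(1,t)$ outside $(1/2,2)$, and put $\kappa=\rho^2m(\kappa_1/\rho^2)$. The function $(s,t)\mapsto t\,m(s/t)$ is convex and homogeneous of degree one, and its partial derivatives are non-negative and not both zero. So $\kappa''>0$, and Euler's identity gives $\rho\kappa'\le2\kappa$. We fix this $\kappa$. Note that $|k_\kappa-Q|\le256$.

\emph{Step 2: A function with saddle level sets.} Fix smooth, compactly supported cutoffs $\sigma(y)$ and $\xi(s)$ with values in $[0,1]$. We require $\sigma=1$ for $\rho\le16$, $\sigma=0$ for $\rho\ge17$, $\xi=1$ on $[-1,1]$ and $|\xi'|\le1/300$. For a small $s_0=s_0(d)<1/5$, chosen below, put
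\[
c_0=s_0^2/19,\qquad L=\big(4^{-\nu}c_0/(20r)\big)^{1/2}.
\]
For small $r$, the number $L$ is large and $Lr<s_0$. Let $h(s)$ be $(1-1/L)s$ times an even cutoff that is non-increasing in $|s|$, equals $1$ for $|s|\le4s_0$ and vanishes for $|s|\ge5s_0$. Then $|h|\le5s_0$ and $h'\le1-1/L$. Define
\[
\Gamma(s,y)=s-\sigma(y)h(s)-\xi(s)k_\kappa(y)-(1-\xi(s))Q(y).
\]
We have $\partial_s\Gamma\ge1/L$ for $|s|\le1$, and $\partial_s\Gamma\ge1-256/300$ otherwise. Hence $x_1=\Gamma(U(x),y)$ defines a smooth function $U$ on $\bR^d$ with $\partial_1U>0$. With $R_0=17^2+\max\{|s|\colon s\in\operatorname{supp}\xi\}$, substitution shows that
\begin{equation}\label{eq:U}
\begin{aligned}
U&=x_1+Q&&\text{outside }\cC:=\{|x_1|\le R_0,\ \rho\le17\},\\
U&=L(x_1+Q/r)&&\text{in }\cT:=\{|x_1|<3s_0/L,\ \rho<r\}.
\end{aligned}
\end{equation}

At every point, $\nabla_y^2\Gamma\neq0$ and $A:\nabla_y^2\Gamma=0$ for a positive definite $\nu\times\nu$ matrix $A$. For $0<\rho\le16$, take the matrix \eqref{eq:Ak} of the profile $\xi(s)\kappa+(1-\xi(s))\rho^2$. For $\rho=0$, take $I$. For $\rho>16$ we have $-\nabla_y^2\Gamma=\nabla_y^2Q+h\nabla_y^2\sigma$, and we take the projection of $I$ onto the orthogonal complement of this matrix. We fix $s_0$ so small that this last $A$ lies between $\frac34I$ and $\frac54I$.

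Let $P$ be the $d\times\nu$ Jacobian matrix of $y\mapsto(\Gamma(s,y),y)$. Differentiating $U(\Gamma(s,y),y)=s$ gives
\begin{equation}\label{eq:tan}
P^\top\nabla U=0,\qquad P^\top(\nabla^2U)P=-\partial_1U\,\nabla_y^2\Gamma .
\end{equation}
In particular, $\nabla^2U$ is indefinite everywhere.

\emph{Step 3: The coefficient.} Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put
\[
\varphi(y)=c_0\int_\rho^{18}\chi(t/r)\,\kappa'(t)^{-2\nu}\,dt,\qquad\phi_0=\varphi-U^2 .
\]
Since $\kappa'\ge1$ on $[r/2,\infty)$, we have $\varphi\le c_0(18+4^\nu r)\le s_0^2$. Thus $\{\phi_0\ge0\}\subset\{\rho\le18,\ |U|\le s_0\}$. For $\rho\ge r/2$ we have $\nabla\varphi\ne0$, and hence $\nabla\phi_0\ne0$ because $\partial_1\phi_0=-2U\partial_1U$. For a constant $\alpha\ge3$, let
\[
F=\{\phi_0\ge0,\ \rho\ge r/2\},\qquad S=\phi_0\nabla^2\phi_0+(\alpha-1)\nabla\phi_0\otimes\nabla\phi_0 .
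\]
Call a positive definite matrix $a$ \emph{admissible at $x$} if $a:\nabla^2U(x)=0$ and, in case $x\in F$, also $a:S(x)>0$.

Admissible matrices exist at every point. Outside $F$ this holds because $\nabla^2U$ is indefinite. On $F$ we have $\xi(U)=1$, and the matrix $A$ from Step~2 satisfies
\[
A:\nabla_y^2\varphi\ge\begin{cases}|\varphi'|\big(2\nu\kappa''/\kappa'-(\nu-1)\beta/\rho\big)>0,&\rho\le16,\\[2pt]
|\varphi'|\big(\tfrac32\nu-\tfrac54(\nu-1)\big)/\rho>0,&\rho>16,\end{cases}
\]
where $\varphi'$ is the radial derivative and we used \eqref{eq:Ak}. By \eqref{eq:tan}, the semidefinite matrix $\hat a=PAP^\top$ satisfies $\hat a:\nabla^2U=0$ and
\[
\hat a:S=\phi_0\,A:\nabla_y^2\varphi+(\alpha-1)\langle A\nabla_y\varphi,\nabla_y\varphi\rangle>0 .
\]
Adding a small positive definite matrix orthogonal to $\nabla^2U$ makes it admissible.

The identity is admissible outside $\cC$ and in $\cT$. In both regions $U$ is harmonic, by \eqref{eq:U}. The set $F\setminus\cC$ lies in the compact set $\{17\le\rho\le18,\ |x_1+Q|\le s_0\}$, where $\phi_0$ does not depend on $r$ and has no critical point. We fix $\alpha=\alpha(d)$ so large that $\tr S>0$ there. On $F\cap\cT$ we have $\Delta\varphi=(\nu+1)|\varphi'|/\rho\ge20L^2$ and $|\nabla U|^2\le5L^2$. So $\Delta\phi_0>0$, and again $\tr S>0$.

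Let $z_1,\dots,z_J$ be the points of $r\mathbb Ze_1$ with $|z_j|\le2s_0/L$. Then $B_r(z_j)\subset\cT$ and $J\le Cr^{-1/2}$. An admissible matrix at $x$ extends to a smooth admissible field near $x$, by projection onto $(\nabla^2U)^\perp$. Admissibility is a convex condition. A partition of unity therefore gives a smooth admissible field $a_*$ that equals $I$ on the balls $B_{9r/10}(z_j)$ and outside $\cC':=\{|x_1|\le R_0+1,\ \rho\le35/2\}$.

\emph{Step 4: The function $\phi$.} The function $\phi_1=(\phi_0)_+^\alpha$ is of class $C^2_c$ and has Hessian $\alpha(\phi_0)_+^{\alpha-2}S$. Hence $a_*:\nabla^2\phi_1\ge0$ outside
\[
\mathcal N:=\{\rho<r/2,\ |U|\le s_0\}\subset\{\rho<r/2,\ |x_1|\le s_0/L+r/4\}\subset\bigcup_jB_{3r/4}(z_j).
\]
Fix $R=R(d)$ with $\cC'\cup\operatorname{supp}\phi_1\subset B_R$. Near a point with $35/2<\rho<18$ and $U=0$ there is a ball $B\subset B_R\setminus\cC'$, independent of $r$, on which $\Delta\phi_1\ge1/C$. Apply Lemma~\ref{lem:bump} to the domain $B_{3R}\setminus\cC'$, the ball $B$ and the compact set $R\Sigma$. This gives $\zeta\geq0$ such that $\phi_2=C\phi_1+\zeta$ satisfies
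\begin{equation}\label{eq:sub}
a_*:\nabla^2\phi_2\ge\1_{R\Sigma}
\end{equation}
outside $\mathcal N$.

In $\cT$ we have $\phi_2=G(\phi_0)$ with $G(t)=Ct_+^\alpha$, and
\[
\nabla^2\phi_2=G''(\phi_0)\nabla\phi_0\otimes\nabla\phi_0+G'(\phi_0)\big(\nabla^2\varphi-2\nabla U\otimes\nabla U\big)-2UG'(\phi_0)\nabla^2U .
\]
The first two terms are bounded by $C(L^2+1/r)\le C/r$. Let $c_j$ be the value of $-2UG'(\phi_0)$ at $z_j$. This function varies by at most $CLr$ on $B_r(z_j)$, while $|\nabla^2U|\le CL/r$. Thus
\begin{equation}\label{eq:flat}
|\nabla^2(\phi_2-c_jU)|\le C/r\quad\text{on }B_r(z_j).
\end{equation}
In particular, $|\Delta\phi_2|\le C/r$ there.

Lemma~\ref{lem:bump} gives $\tilde\zeta\in C_c^2(B_{9/10})$ with $\Delta\tilde\zeta\ge\1_{B_{3/4}}-C\1_{B_{1/6}}$. For a large $C$, the function
\[
\phi_3=\phi_2+Cr\sum_j\tilde\zeta\big((\cdot-z_j)/r\big)
\]
satisfies \eqref{eq:sub} outside the balls $B_{r/6}(z_j)$. It also satisfies \eqref{eq:flat}, since the supports have bounded overlap. Let $e_j$ be $\phi_3-c_jU$ minus its first order Taylor polynomial at $z_j$. Let $\chi_j$ be a standard cutoff, equal to $1$ on $B_{r/6}(z_j)$ and supported in $B_{r/3}(z_j)$. Put $\phi=\phi_3-\sum_j\chi_je_j$. On $B_{r/6}(z_j)$ we have $\nabla^2\phi=c_j(L/r)H_0$, so $\Delta\phi=0$. On $B_{r/3}(z_j)$ we have $|\Delta\phi|\le C/r$, by \eqref{eq:flat}.

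Finally, put $\Psi=U-x_1-Q$, $M=L/r$ and $\ell=r/(6R)$. Replace $a_*,\Psi,\phi,z_j$ by $a_*(R\,\cdot)$, $R^{-2}\Psi(R\,\cdot)$, $R^{-2}\phi(R\,\cdot)$, $z_j/R$. Then $\partial_1\Psi=(L-1)/R\ge1$ on $B_{3\ell}(z_j)$, and (1)--(3) hold.
\end{proof}

\subsection{Iteration}\label{sec:iter}
Since $q<2d-1$, we can fix $\ell$ so small that
\begin{equation}\label{eq:ell}
K\le M/2,\qquad J\ell<1,\qquad\Big(\frac K{M\ell}\Big)^qJ\ell^d\le C_0^{2q+1}\ell^{(2d-1-q)/2}<1 .
\end{equation}
This is the only use of the upper bound on $q$. From now on, constants may depend on $\ell$.

Put $T_jx=z_j+\ell x$. For words $\omega$ in the letters $1,\dots,J$, let $T_\varnothing$ be the identity and $T_{\omega j}=T_\omega\circ T_j$. Define
\[
E_n=\bigcup_{|\omega|=n}T_\omega(B_3),\qquad\Sigma_n=\bigcup_{|\omega|=n}T_\omega(\Sigma),\qquad Z=\bigcap_nE_n .
\]
The unions are disjoint and $\overline E_{n+1}\subset E_n$. So $Z$ is a compact subset of $\bR e_1$. Let $a_0=I$. Let $a_{n+1}=a_*\circ T_\omega^{-1}$ on $T_\omega(B_3)$ for $|\omega|=n$, and $a_{n+1}=a_n$ outside $E_n$. These fields are smooth, take values in a fixed $\bS^d_{\delta_1}$, and satisfy $a_n=I$ on $E_n$ and outside $B_1$.

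\begin{lemma}\label{lem:iter}
There are $t>0$ and, for $n\ge1$, drifts $b_n\in C_c^\infty(E_n;\bR e_1)$ and functions $W_n^0,W_n^\pm\in C^2(\bR^d)$ such that $\|b_n\|_{L_q}\to0$ and
\[
\cL^{a_n,0}W_n^0=0,\qquad\cL^{a_n,\pm b_n}W_n^\pm\ge t\1_\Sigma .
\]
Outside $B_1$ we have $W_n^0=Q$ and $W_n^\pm=\pm Q+t\phi$. Outside $E_n$ we have $W_{n+1}^\pm=W_n^\pm$.
\end{lemma}

\begin{proof}
Given $t\ge0$ and $\theta_\varnothing=\pm1$, put $\theta_{\omega j}=\theta_\omega+t(K/M)^{|\omega|}c_j$, $W_0=\theta_\varnothing Q$ and
\[
W_{n+1}=W_n+\ell^{2n}\sum_{|\omega|=n}\big(M^n\theta_\omega\Psi+tK^n\phi\big)\circ T_\omega^{-1}.
\]
Induction and Lemma~\ref{lem:cell}~(2) show that $\nabla^2W_n=M^n\theta_\omega H_0$ on $T_\omega(B_1)$ for $|\omega|=n$. Using Lemma~\ref{lem:cell}~(1) separately on $T_\omega(B_1)$ and on $T_\omega(B_3\setminus B_1)$, we obtain
\[
a_{n+1}:\nabla^2W_{n+1}=a_n:\nabla^2W_n+tK^n\sum_{|\omega|=n}(a_*:\nabla^2\phi)\circ T_\omega^{-1}.
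\]
The choice $t=0$, $\theta_\varnothing=1$ gives $W_n^0$.

Now fix $t>0$ with $t|c_j|\le1/4$ for all $j$ and $t\|\nabla\phi\|_\infty\le1/4$. Let $W_n^\pm$ correspond to $\theta_\varnothing=\pm1$. By Lemma~\ref{lem:cell}~(3), the lower bounds for the increments telescope, and
\[
a_n:\nabla^2W_n^\pm\ge t\1_\Sigma-tK^n\1_{\Sigma_n}.
\]
Since $K\le M/2$, we have $\pm\theta_\omega\ge1/2$ for all $\omega$. As $\partial_1Q=0$, Lemma~\ref{lem:cell}~(2) gives
\[
\pm\partial_1W_n^\pm\ge\sum_{k<n}\ell^k\big(\tfrac12M^k-\tfrac14K^k\big)\ge\tfrac14(M\ell)^{n-1}\quad\text{on }E_n .
\]
Take $\chi_n\in C_c^\infty(E_n;[0,1])$ equal to $1$ on $\Sigma_n$, and put $b_n=2tK^n(M\ell)^{1-n}\chi_ne_1$. The required inequality follows. Since $|E_n|=|B_3|(J\ell^d)^n$, \eqref{eq:ell} gives $\|b_n\|_{L_q}\to0$.
\end{proof}

\subsection{Realizable pairs}

\begin{definition}
A pair $(A_0,A_1)$ of positive definite matrices is \emph{$\delta$-realizable} if the following holds for every bounded open set $O$ and every $\eps>0$. There are Borel maps $a\colon O\to\bS^d_\delta$ and $b\colon O\to\bR^d$, with $b$ bounded and $\|b\|_{L_q(O)}\le\eps$, such that for $i\in\{0,1\}$ and each $H\in\bS^d$ with $A_i:H=0$ some $\psi\in C_c^\infty(O)$ satisfies
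\begin{equation}\label{eq:real}
\|\psi\|_\infty+\|a:H+\cL^{a,ib}\psi\|_{L_d(O)}\le\eps|H| .
\end{equation}
The pair is \emph{realizable} if it is $\delta$-realizable for some $\delta$.
\end{definition}

It suffices to check this for cubes, because finitely many disjoint cubes fill $O$ up to a set of small measure, on which we take $(a,b)=(I,0)$. The property is unchanged if $A_0$ or $A_1$ is multiplied by a positive number. A linear change of variables $\mathsf G$ transfers it to $(\mathsf GA_0\mathsf G^\top,\mathsf GA_1\mathsf G^\top)$, with a new $\delta$ controlled by $\delta$, $|\mathsf G|$ and $|\mathsf G^{-1}|$.

\begin{lemma}\label{lem:base}
Some pair of non-proportional matrices is realizable.
\end{lemma}

\begin{proof}
View $a_n$ and $b_n$ as smooth coefficients on the torus $\bT=\bR^d/8\mathbb Z^d$, with $n$ so large that $\|b_n\|_{L_d}\le1$. Let $m_i^n$ be the invariant probability density of $\cL=\cL^{a_n,ib_n}$, and put $A_i^n=\int a_nm_i^n\in\bS^d_{\delta_1}$. By the Fredholm alternative, $\cL\psi=h$ is solvable on $\bT$ exactly when $\int hm_i^n=0$ \cite[Chapter~3]{BLP}. Along a subsequence, $A_i^n\to A_i$ for $i=0,1$.

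The constants below do not depend on $n$. Put $F=\bT\setminus B_{3/2}$, and note that $\cL=\Delta$ on the connected open set $\bT\setminus\overline B_1\supset F$. If $\psi\in W^2_d(\bT)$, $\min\psi=0$ and $\cL\psi\le\mu$ for a constant $\mu\geq0$, then Aleksandrov's maximum principle \cite[Theorem~9.1]{GT} in $B_{3/2}$ gives
\begin{equation}\label{eq:ABP}
\min_F\psi\le C\mu .
\end{equation}

\emph{Step 1: The matrices are not proportional.} The functions $W_n^0-Q$ and $W_n^+-Q$ are supported in $B_3$, and $\langle b_n,\nabla Q\rangle=0$. Integrating the relations of Lemma~\ref{lem:iter} against $m_0^n$ and $m_1^n$ therefore gives
\[
A_0^n:H_0=0,\qquad A_1^n:H_0\ge t\mu,\quad\text{where }\mu=\int_\Sigma m_1^n .
\]
For $i=1$, solve $\cL\psi=\mu-\1_\Sigma$ with $\min\psi=0$. On $\bT\setminus\overline B_1$, the function $\psi$ dominates the Dirichlet Green potential of $\1_\Sigma-\mu$ for the Laplacian. Thus $\psi\ge1/C-C\mu$ on $F$. By \eqref{eq:ABP}, $\mu$ is bounded away from zero. Hence $A_0:H_0=0<A_1:H_0$.

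\emph{Step 2: The pair is realizable.} Let $|H|=1$ and $A_i:H=0$. Solve $a_n:H+\cL\psi=A_i^n:H$ with $\min\psi=0$. From \eqref{eq:ABP} and Harnack's inequality for the Laplacian we get $\psi\le C$ on $F$. Aleksandrov's principle extends this bound to $\bT$. Since $\Delta\psi$ is constant outside $B_1$, we also have $|\nabla\psi|+|\nabla^2\psi|\le C$ on $F$.

Tile a cube $O$ by translates of $\eta(-4,4)^d$. After a translation, put
\[
a=a_n(\cdot/\eta),\qquad b=\eta^{-1}b_n(\cdot/\eta),\qquad\psi_\eta=\chi\,\eta^2\psi(\cdot/\eta).
\]
Here $\chi\in C_c^\infty(O)$ is a standard cutoff that equals $1$ at distance at least $\eta$ from $\partial O$. In the boundary layer, which has measure $O(\eta)$, we have $b=0$ and $|\nabla^2\psi_\eta|\le C$. Elsewhere, $a:H+\cL^{a,ib}\psi_\eta=(A_i^n-A_i):H$. Choosing first $\eta$ small and then $n$ large gives \eqref{eq:real} and $\|b\|_{L_q(O)}\le\eps$.
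\end{proof}

\begin{lemma}\label{lem:all}
For each $\delta_0\in(0,1)$ there is $\delta>0$ such that every pair in $\bS^d_{\delta_0}\times\bS^d_{\delta_0}$ is $\delta$-realizable.
\end{lemma}

\begin{proof}
\emph{Step 1: Lamination.} Let $(A_0^k,A_1^k)$, $1\le k\le n$, be $\delta$-realizable pairs in which all $(1,1)$-entries equal $1$. We show that their arithmetic mean $(A_0,A_1)$ is $\delta$-realizable.

Let $A_i:H=0$. The numbers $t_k=-A_i^k:H$ sum to zero, and $H^k=H+t_k\,e_1\otimes e_1$ satisfies $A_i^k:H^k=0$. Let $h\in C^{1,1}(\bR)$ be $1$-periodic with $h(0)=0$ and $h''=t_k$ on $I_k=(\frac{k-1}n,\frac kn)$. Put $O^k=\{x\in O\colon x_1/\eta\in I_k+\mathbb Z\}$ and $\psi^0=\chi\eta^2\tilde h(x_1/\eta)$, where $\tilde h$ is a mollification of $h$ and $\chi\in C_c^\infty(O;[0,1])$. Choose $\chi$ equal to $1$ on most of $O$, then the mollifier, and then $\eta$. In this way
\[
\|\psi^0\|_{C^1}+\sum_k\|H+\nabla^2\psi^0-H^k\|_{L_d(O^k)}
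\]
becomes an arbitrarily small multiple of $|H|$, for all $i$ and $H$ at once. On $O^k$ take coefficients that realize $(A_0^k,A_1^k)$, and let $\psi^k$ be the function belonging to $H^k$. For $\psi=\psi^0+\sum_k\psi^k$ we have, on $O^k$,
\[
a:H+\cL^{a,ib}\psi=a:(H+\nabla^2\psi^0-H^k)+2i\langle b,\nabla\psi^0\rangle+\big(a:H^k+\cL^{a,ib}\psi^k\big).
\]
All three terms can be made small in $L_d$.

\emph{Step 2: Amplification.} Call the ratio of the largest to the smallest eigenvalue of $A_0^{-1}A_1$ the \emph{spread} of the pair. Suppose that a pair with spread $\varrho>1$ is realizable, and let $1<\varrho'<\varrho$. We claim that all pairs
\begin{equation}\label{eq:box}
\big(I,\diag(1,\zeta_2,\dots,\zeta_d)\big),\qquad1/\varrho'\le\zeta_j\le\varrho',
\end{equation}
are realizable with a common $\delta$.

We may assume that the given pair is $(I,\diag(s_1,\dots,s_d))$. For a permutation $\pi$, put $s^\pi_j=s_{\pi(j)}/s_{\pi(1)}$. For each $j\ge2$, the numbers $s_j^\pi$ have maximum $\varrho$ and minimum $1/\varrho$. So there are weights $w_j^\pi$, bounded below by a positive constant that depends only on $\varrho$ and $\varrho'$, with
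\[
\frac1{d!}\sum_\pi w_j^\pi=1,\qquad\frac1{d!}\sum_\pi w_j^\pi s_j^\pi=\zeta_j .
\]
Put $w_1^\pi=1$. The pairs $(\diag(w_j^\pi)_j,\diag(w_j^\pi s_j^\pi)_j)$ arise from the given pair by a scalar factor and linear changes of variables of bounded distortion. Their mean is \eqref{eq:box}, so Step~1 proves the claim.

Since $d\ge3$, we may take $\zeta_2=\varrho^{2/3}$, $\zeta_3=\varrho^{-2/3}$ and the remaining $\zeta_j$ equal to $1$. This gives a realizable pair with spread $\varrho^{4/3}$. Starting from Lemma~\ref{lem:base}, finitely many repetitions give a spread larger than $\delta_0^{-4}$. Every pair in $\bS^d_{\delta_0}\times\bS^d_{\delta_0}$ is reduced to \eqref{eq:box} with $\varrho'=\delta_0^{-4}$ by a scalar factor and a linear change of variables of bounded distortion.
\end{proof}

\begin{proposition}\label{prop:transfer}
Let $\delta_0,\delta$ be as in Lemma~\ref{lem:all}. Let $O$ be bounded and open, and let $A_0,A_1\colon\overline O\to\bS^d_{\delta_0}$ be continuous. For $i\in\{0,1\}$, let $\mathcal W_i$ be a finite set of functions $W$ that are $C^2$ near $\overline O$ and satisfy $A_i:\nabla^2W\ge0$ in $O$. For every $\eps>0$ there are smooth $a\colon O\to\bS^d_\delta$ and $b\colon O\to\bR^d$, with $a-I$ and $b$ compactly supported and $\|b\|_{L_q}\le\eps$, such that each $W\in\mathcal W_i$ has a corrector $\psi\in C_c^\infty(O)$ with
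\[
\|\psi\|_\infty+\big\|\big(\cL^{a,ib}(W+\psi)\big)_-\big\|_{L_d(O)}\le\eps .
\]
\end{proposition}

\begin{proof}
Fill $O$ by finitely many small disjoint cubes, up to a set of small measure on which we take $(a,b)=(I,0)$. In a cube with center $z$, realize the pair $(A_0(z),A_1(z))$. For $W\in\mathcal W_i$, write $\nabla^2W(z)=H+sI$ with $A_i(z):H=0$. Then $s\ge0$. With $\psi$ from \eqref{eq:real},
\[
\cL^{a,ib}(W+\psi)\ge\big(a:H+\cL^{a,ib}\psi\big)-C|\nabla^2W-\nabla^2W(z)|-2|b||\nabla W| .
\]
Choose the cubes first and the accuracy in \eqref{eq:real} afterwards. This proves the claim with Borel coefficients and $\eps/2$ in place of $\eps$. Now keep the finitely many correctors fixed, and approximate $a$ and $b$ in $L_q$ by smooth coefficients of the required form. This is possible because $\bS^d_\delta$ is convex and contains $I$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
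Let $(f_k)$ be a dense sequence of smooth functions in $C(\partial D)$. Let $W_{i,k}\in C^\infty(\overline D)$ solve $A_i:\nabla^2W_{i,k}=0$ with boundary values $f_k$. Obtain $(a^{(n)},b^{(n)})$ from Proposition~\ref{prop:transfer} with $O=D$, $\mathcal W_i=\{\pm W_{i,k}\colon k\le n\}$ and $\eps=1/n$. By Aleksandrov's maximum principle, the solution for $(a^{(n)},ib^{(n)})$ with boundary values $f_k$ is within $C/n$ of $W_{i,k}$ when $n\ge k$. The maximum principle extends the convergence to all $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
\emph{Step 1: The coefficients.} We use the objects of Section~\ref{sec:iter}. On $\Sigma$ we have $\phi\ge0$ and $\Delta\phi\ge1$, so there is $x_0\in\Sigma$ with $c:=t\phi(x_0)>0$. We may assume that $\eps$ is small.

Near each point outside $Z$, the sequences $a_n$ and $W_n^\pm$ are eventually constant. Their limits $a_\infty$ and $W^\pm$ are smooth and of class $C^2$, respectively, on $\bR^d\setminus Z$. They satisfy $a_\infty:\nabla^2W^\pm\ge0$ there.

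For each word $\omega$ choose a point $z_\omega\in Z\cap T_\omega(B_3)$, and put
\[
V(x)=\sum_{n\ge1}\sum_{|\omega|=n}\Big(\frac{\ell^n}{|x-z_\omega|}\Big)^{d-2}.
\]
As $J\ell<1$, the function $V$ is finite and harmonic outside $Z$. Moreover, $V\ge6^{2-d}n$ on $\overline E_n$.

The open sets $O_n=E_n\setminus\overline E_{n+1}$, $n\ge0$, are disjoint and fill $B_3$ up to a null set. Their closures miss $Z$, and they are locally finite outside $Z$. Apply Proposition~\ref{prop:transfer} in $O_n$ with $\delta_0=\delta_1$, accuracy $2^{-n-1}\eps$ and
\[
A_i=I,\quad\mathcal W_i=\{-V\},\qquad A_{1-i}=a_\infty,\quad\mathcal W_{1-i}=\{W^+,W^-\}.
\]
Denote the correctors of $-V$ and $W^\pm$ by $\psi_n$ and $\psi_n^\pm$. This defines $(a,b)$ on $\bigcup_nO_n$, and we put $(a,b)=(I,0)$ elsewhere. The coefficients are smooth outside $Z$, and $\|b\|_{L_q}\le\eps$.

\emph{Step 2: Proof of (a).} The function $\tilde V=1+V-\sum_n\psi_n$ is smooth outside $Z$. It satisfies $\tilde V\ge V$ and $\|(\cL^{a,ib}\tilde V)_+\|_{L_d}\le\eps$. Let $X$ be any weak solution for $(a,ib)$ that starts at $x\notin Z$. For $R>|x|$ and large $n$, It\^o's formula and (F1) give
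\[
6^{2-d}n\,P\big(X\text{ hits }\overline E_n\text{ before }\tau_{B_R}\big)\le\tilde V(x)+C(R)\eps .
\]
Letting $n\to\infty$ and then $R\to\infty$ shows that $X$ never hits $Z$. Since $\sqrt a$ and $b$ are locally Lipschitz outside $Z$, pathwise uniqueness holds from $x$. By the Yamada--Watanabe theorem, the solution is strong and unique in law. The complement of $Z$ is dense, so $(a,ib)$ is well posed by Lemma~\ref{lem:crit}.

\emph{Step 3: Proof of (b).} Fix a sign. For $n\geq1$, let $(\tilde a_n,\tilde b_n)$ equal $(a_n,\pm b_n)$ on $E_n$ and $(a,(1-i)b)$ elsewhere. The function $\tilde W_n=W_n^\pm+\sum_{k<n}\psi_k^\pm$ belongs to $C^2(\bR^d)$. It equals $W^\pm+\psi_k^\pm$ on $O_k$ for $k<n$, it equals $W_n^\pm$ on $E_n$, and it equals $\pm Q$ outside $B_3$. Lemma~\ref{lem:iter} and the choice of the correctors give
\[
\big\|(\cL^{\tilde a_n,\tilde b_n}\tilde W_n)_-\big\|_{L_d}\le\eps,\qquad\tilde W_n(x_0)\ge\pm Q(x_0)+c-\eps .
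\]
By It\^o's formula and (F1), every weak solution for $(\tilde a_n,\tilde b_n)$ that starts at $x_0$ satisfies
\[
E\big[\mp Q(X_{\tau_{B_4}})\big]\le\mp Q(x_0)-c+C\eps ,
\]
where $C$ does not depend on $n$ or $\eps$. Outside $Z$, the coefficients converge pointwise to $(a,(1-i)b)$. The drift bounds $|b|+|b_n|$ converge to $|b|$ in $L_d$. By (F3), the value functions of $(a,(1-i)b)$ obey the same upper bounds. Adding the bounds for the two signs yields
\[
-v[B_4,-Q,0](x_0)-v[B_4,Q,0](x_0)\ge2c-2C\eps\ge c .
\]
By (F2), both $v[B_4,Q,0]$ and $-v[B_4,-Q,0]$ solve the Dirichlet problem in (b). The inequality also shows that uniqueness in law fails from $x_0$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:crit}}\label{app}

The identity in the lemma says that $\mathcal Gg(x):=E^P\int_0^{\tau_D}g(X_t)\,dt$ does not depend on $P\in\cK(x)$. It is therefore necessary for well-posedness.

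Conversely, assume that it holds. By (F2), $\mathcal G$ is a positive operator on $C(\overline D)$. Given the past up to time $s$, the conditional law of $X_{s+\cdot}$ belongs to $\cK(X_s)$ almost surely. Conditioning repeatedly gives
\[
E^P\int_0^{\tau_D}t^ng(X_t)\,dt=n!\,\mathcal G^{n+1}g(x),\qquad n\ge0 .
\]
These moments determine $E^P\int_0^{\tau_D}e^{-\mu t}g(X_t)\,dt$ for $0<\mu<1/\|\mathcal G\|$, and by analyticity for all $\mu>0$. Let $D\uparrow\bR^d$ and invert the Laplace transform. It follows that the law of $X_t$ does not depend on $P\in\cK(x)$ and is a Borel function of $x$. Conditioning once more, as in \cite[Theorem~6.2.3]{SV}, determines all finite-dimensional distributions.

The last assertion of the lemma follows because $v[D,0,g]+v[D,0,-g]$ is continuous.\qed

\end{document}
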